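\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcV}{\mathcal V}
\newcommand{\Sptp}{\operatorname{Sp}(2p,\R)}
\newcommand{\SpStnp}{\operatorname{SpSt}(2n,2p)}
\newcommand{\Cay}{\operatorname{Cay}}

\begin{document}

\title{A short proof that the symplectic polar-light map is a retraction with closed-form local inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A retraction can serve as a practical coordinate system on a manifold if its inverse is easy to evaluate. Zimmermann recently showed that the symplectic polar-light map, defined near the zero section of the tangent bundle, is a retraction on the symplectic Stiefel manifold with a closed-form local inverse.

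This note gives a shorter proof for the same maps. The retraction property follows from the chain rule. The map and its inverse solve one symmetric relation for its two unknowns, so both inversion identities follow at once. No Schur decomposition or series expansion is needed. The argument also identifies the exact open sets, described by eigenvalue conditions, on which the two maps invert each other.
\end{abstract}

\section{Introduction}
Interpolating or averaging points on a manifold $\mcM$ calls for two computable maps: one from a tangent space to $\mcM$, and its inverse. Retractions supply the first of these \cite[Ch.~4]{AMS}. A \emph{retraction} is a smooth map $(x,v)\mapsto R_x(v)\in\mcM$, defined on an open neighborhood of the zero section of $T\mcM$, such that
\[
R_x(0)=x,\qquad d(R_x)_0=\mathrm{id}_{T_x\mcM}\qquad(x\in\mcM).
\]
Each $R_x$ is then invertible near $0$, but the definition provides no formula for the inverse.

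On the symplectic Stiefel manifold, such a formula is known for the Cayley retraction \cite{GSAS,BZ}. Zimmermann \cite{Z} constructed a further example, the \emph{symplectic polar-light retraction}, modeled on a retraction of Jensen and Zimmermann for the compact Stiefel manifold \cite{JZ}. He proved that it is a retraction \cite[Thm.~1]{Z}, that it has a closed-form local inverse \cite[Lemma~1]{Z}, and that it is defined on an explicit ball \cite[Lemma~2]{Z}. His argument factors a skew-symmetric Gram matrix through its real Schur form and applies the symplectic polar decomposition of \cite{Ter} twice. It then computes the composition of the two maps and finds the differential by expanding the normalizing factor in a series.

We reprove all three results from one observation: a matrix can be made symplectic by at most one right factor that is skew-Hamiltonian and has its spectrum in the open right half-plane. The forward and the reverse map both multiply by such a factor. These factors are closed under inversion, so each map undoes the other. Apart from the description of the tangent space, the proofs of the retraction property and of the inversion formula use only textbook facts on the principal square root and logarithm.

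The observation itself is not new. It is a case of the generalized polar decomposition of Mackey, Mackey and Tisseur \cite{MMT} and of Higham, Mehl and Tisseur \cite{HMT}, and we include its short proof. Mapping an ambient step back to a submanifold is a standard source of retractions \cite[Sec.~4.1]{AMS}, \cite{AM}. Our formulas are those of \cite[eqs.~(3.5), (3.6)]{JZ} with the symplectic inverse in place of the transpose; in that paper, the two compositions are calculated separately. Peng and Gao \cite{PG} use the same calculus of adjoints and the same class of factors on general quadratic matrix manifolds. Their polar retraction takes the polar factor of the sum of base point and tangent vector, and is a different map. What this note adds is the symmetric relation \eqref{eq:key} below, which replaces the calculation of the compositions and yields their exact domains.

\section{Background: Symplectic matrices and matrix functions}
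All matrices are real, and $1\le p\le n$. The \emph{symplectic inverse} of $X\in\R^{2m\times 2k}$ is
\[
X^+:=J_k^TX^TJ_m,\qquad
J_m:=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix}.
\]
Since $J_m^T=-J_m=J_m^{-1}$, it obeys the rules of a transpose:
\[
(XY)^+=Y^+X^+,\quad (X^+)^+=X,\quad \|X^+\|_2=\|X\|_2.
\]
We call $X$ \emph{symplectic} if $X^+X=I$. A square matrix is \emph{Hamiltonian} if $X^+=-X$, and \emph{skew-Hamiltonian} if $X^+=X$.

The symplectic $(2p\times2p)$-matrices form the group $\Sptp$. The symplectic $(2n\times 2p)$-matrices form the embedded submanifold $\SpStnp$, with tangent spaces
\[
T_U\SpStnp=\{D\mid U^+D\text{ is Hamiltonian}\},
\]
see \cite{GSAS} and \cite[Prop.~3.2]{BZ}. For $U\in\SpStnp$, the projector $\Pi:=I-UU^+$ satisfies
\[
\Pi^2=\Pi=\Pi^+,\qquad U^+\Pi=0,\qquad \Pi U=0.
\]
Every $X\in\R^{2n\times2p}$ is determined by its two components $U^+X$ and $\Pi X$, because $X=U(U^+X)+\Pi X$.

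Write $\sigma(\cdot)$ for the spectrum, and define the open sets
\begin{align*}
\mcN&:=\{H\in\R^{2p\times2p}\mid \sigma(H)\cap(-\infty,0]=\emptyset\},\\
\mcA&:=\{A\in\R^{2p\times2p}\mid |\operatorname{Im}\lambda|<\pi\text{ for all }\lambda\in\sigma(A)\}.
\end{align*}
We use the following facts from \cite[Def.~1.11, Thms.~1.13, 1.29, 1.31]{Higham}.
\begin{itemize}
\item A matrix $H$ has a square root with spectrum in the open right half-plane if and only if $H\in\mcN$. This \emph{principal} root $H^{1/2}$ is unique and real.
\item The exponential is a bijection $\mcA\to\mcN$. Its inverse is the principal logarithm $\log$.
\item These functions are smooth. They commute with transposition and similarity, hence with $X\mapsto X^+$.
\end{itemize}
In particular, $\exp(A)^+=\exp(A^+)$, while $\exp(A)^{-1}=\exp(-A)$. So the exponential of a Hamiltonian matrix is symplectic. If $A\in\mcA$, then also $A^+,-A\in\mcA$, and injectivity gives the converse:
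\begin{equation}
\label{eq:exp}
\exp(A)\in\Sptp\iff A^+=-A\qquad(A\in\mcA).
\end{equation}

\section{The symplectic polar-light retraction}
The normalizing factors of both maps will come from the set
\[
\mcP:=\{G\in\R^{2p\times2p}\mid G^+=G,\ \operatorname{Re}\lambda>0\ \text{on }\sigma(G)\},
\]
which is closed under inversion. For $X\in\R^{2m\times2p}$ with $X^+X\in\mcN$, put
\[
\Gamma(X):=(X^+X)^{-1/2}.
\]
An equation that contains $\Gamma(X)$ is understood to assert that $\Gamma(X)$ is defined.

\begin{lemma}
\label{lem:unique}
If $\Gamma(X)$ is defined, it lies in $\mcP$. For every $X\in\R^{2m\times2p}$ and $G\in\mcP$,
\[
XG\text{ is symplectic}\iff G=\Gamma(X).
\]
\end{lemma}
\begin{proof}
The matrix $X^+X$ is skew-Hamiltonian, hence so is its principal root. This gives the first claim. For $G\in\mcP$, the product $(XG)^+(XG)=GX^+XG$ equals $I$ if and only if $X^+X=(G^{-1})^2$. Since $G^{-1}\in\mcP$, this says precisely that $G^{-1}$ is the principal root of $X^+X$.
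\end{proof}

\subsection{The forward map}
Fix $U\in\SpStnp$. For $D\in T_U\SpStnp$, set
\[
E_U(D):=U\exp(U^+D)+\Pi D
\]
and, whenever $\Gamma(\Delta)$ is defined,
\begin{equation}
\label{eq:Rf}
R^f_U(D):=\Delta\,\Gamma(\Delta),\qquad \Delta=E_U(D).
\end{equation}
By Lemma~\ref{lem:unique}, $R^f_U(D)\in\SpStnp$.

This is the map of \cite[Alg.~1]{Z}. There, $\Delta$ is multiplied by the transpose of $(-KJ_p)^{-1/2}$, where $K=\Delta^TJ_n\Delta$. That factor is $\Gamma(\Delta)$, because $(-KJ_p)^T=J_p^TK=\Delta^+\Delta$.

\subsection{The reverse map}
For $\Delta\in\R^{2n\times2p}$ with $U^+\Delta\in\mcN$, set
\[
L_U(\Delta):=U\log(U^+\Delta)+\Pi\Delta.
\]
For $V\in\SpStnp$, whenever the right-hand side is defined, set
\begin{equation}
\label{eq:Ri}
R^\iota_U(V):=L_U\bigl(V\,\Gamma(U^+V)\bigr).
\end{equation}

This is the map of \cite[Alg.~2]{Z}. There, $V$ is multiplied by the transpose of $(W^T(W^T)^+)^{-1/2}$, where $W=U^+V$. That factor is $\Gamma(W)$, because $(W^T(W^T)^+)^T=W^+W$.

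\subsection{The maps \eqref{eq:Rf} and \eqref{eq:Ri} invert each other}
\label{sec:inverse}
The maps $E_U$ and $L_U$ apply $\exp$ and $\log$ to the component $U^+X$ of their argument $X$, and leave the component $\Pi X$ unchanged. By \eqref{eq:exp}, they are therefore mutually inverse bijections between
\begin{align*}
\mathcal X&:=\{D\in T_U\SpStnp\mid U^+D\in\mcA\},\\
\mathcal Y&:=\{\Delta\in\R^{2n\times2p}\mid U^+\Delta\in\Sptp\cap\exp(\mcA)\}.
\end{align*}

Now let $\Delta\in\mathcal Y$ and $V\in\SpStnp$, so that both $U^+\Delta$ and $V$ are symplectic. Then
\begin{equation}
\label{eq:key}
\begin{aligned}
V=\Delta\,\Gamma(\Delta)
&\iff V\in\Delta\mcP\\
&\iff \Delta\in V\mcP
\iff \Delta=V\,\Gamma(U^+V).
\end{aligned}
\end{equation}
The first equivalence is Lemma~\ref{lem:unique} for $X=\Delta$. The second holds because $\mcP$ is closed under inversion. The third is Lemma~\ref{lem:unique} for $X=U^+V$, since $\Delta=VG$ implies that $(U^+V)G=U^+\Delta$ is symplectic.

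It remains to read \eqref{eq:key} in both directions. Put
\begin{align*}
\mcD_U&:=\{D\in\mathcal X\mid R^f_U(D)\text{ is defined}\},\\
\mcV_U&:=\{V\in\SpStnp\mid R^\iota_U(V)\text{ is defined}\}.
\end{align*}
For $D\in\mcD_U$, take $\Delta=E_U(D)$ and $V=R^f_U(D)$. From left to right, \eqref{eq:key} gives $R^\iota_U(V)=L_U(\Delta)=D$. For $V\in\mcV_U$, take $\Delta=V\Gamma(U^+V)$, which lies in $\mathcal Y$ by Lemma~\ref{lem:unique}, and $D=L_U(\Delta)=R^\iota_U(V)\in\mathcal X$. From right to left, \eqref{eq:key} gives $R^f_U(D)=V$.

Both maps are smooth, and both domains are given by open conditions. This proves the following lemma.

\begin{lemma}
\label{lem:inverse}
For each $U\in\SpStnp$, the map $R^f_U$ is a diffeomorphism from the open neighborhood $\mcD_U$ of $0$ in $T_U\SpStnp$ onto the open neighborhood $\mcV_U$ of $U$ in $\SpStnp$. Its inverse is $R^\iota_U$.
\end{lemma}

Neither set can be enlarged, since $\mcV_U$ is the whole domain of $R^\iota_U$ and $\mcD_U$ is its whole range.

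\subsection{The maps \eqref{eq:Rf} form a retraction}
Write $R^f_U=F\circ E_U$ with $F(X):=X\Gamma(X)$. The map $F$ is smooth on the open set $\{X\in\R^{2n\times2p}\mid X^+X\in\mcN\}$ and takes values in $\SpStnp$ by Lemma~\ref{lem:unique}. It fixes every point of $\SpStnp$, so $dF_U[D]=D$ for every tangent vector $D$ at $U$. The map $(U,D)\mapsto E_U(D)$ is smooth, with
\[
E_U(0)=U,\qquad d(E_U)_0[D]=UU^+D+\Pi D=D.
\]
Hence $R^f_U(0)=U$, and the chain rule gives $d(R^f_U)_0[D]=D$. This proves the main theorem.

\begin{theorem}
\label{thm:retraction}
The map $(U,D)\mapsto R^f_U(D)$ of \eqref{eq:Rf} is a retraction on $\SpStnp$. Its domain is the open neighborhood of the zero section on which $E_U(D)^+E_U(D)\in\mcN$.
\end{theorem}

The domain can be read off from a single matrix.

\begin{lemma}
\label{lem:domain}
Let $U\in\SpStnp$ and $D\in T_U\SpStnp$. Then $R^f_U(D)$ is defined if and only if
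\[
\mathcal E:=D^TJ_n\Pi DJ_p
\]
has no eigenvalue in $[1,\infty)$. In particular, it is defined if the spectral radius of $\mathcal E$ is less than $1$. If $\|D\|_2\|U\|_2<1$, then $D\in\mcD_U$.
\end{lemma}
\begin{proof}
Let $\Delta=E_U(D)$. Since $U^+\Delta$ is symplectic and $\Pi\Delta=\Pi D$,
\begin{align*}
\Delta^+\Delta&=(U^+\Delta)^+(U^+\Delta)+(\Pi\Delta)^+(\Pi\Delta)\\
&=I+D^+\Pi D=J_p^{-1}(I-\mathcal E)J_p.
\end{align*}
This gives the first two claims. For the last one, we use, as in \cite{Z}, that $\|I-P\|_2=\|P\|_2$ for every projector $P\ne0,I$ \cite{Szyld}. So either $\Pi=0$ or $\|\Pi\|_2=\|UU^+\|_2\le\|U\|_2^2$. In both cases, $\|\mathcal E\|_2\le\|D\|_2^2\|U\|_2^2<1$. Moreover, $\|U^+D\|_2<1$, so $U^+D\in\mcA$.
\end{proof}

\subsection{The Cayley variant}
For computations, \cite{Z} replaces $\exp$ and $\log$ by
\begin{align*}
\Cay(A)&=(I-\tfrac12A)^{-1}(I+\tfrac12A),\\
\Cay^{-1}(S)&=2(S+I)^{-1}(S-I).
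\end{align*}
The proofs above cover this variant once $\mcA$ is replaced by $\{A\mid \pm2\notin\sigma(A)\}$. Indeed, $\Cay$ is a diffeomorphism from this set onto $\{S\mid 0,-1\notin\sigma(S)\}$. It satisfies $\Cay(A)^+=\Cay(A^+)$ and $\Cay(A)^{-1}=\Cay(-A)$, which gives \eqref{eq:exp}. Finally, $\Cay(0)=I$ and $d\Cay_0=\mathrm{id}$. Nothing else about the exponential was used.

The only change is that $E_U(D)$ now requires $2\notin\sigma(U^+D)$, which for the Hamiltonian matrix $U^+D$ is the same as $\pm2\notin\sigma(U^+D)$. This open condition must be added to the domain in Theorem~\ref{thm:retraction} and to the first two claims of Lemma~\ref{lem:domain}. It holds automatically if $\|D\|_2\|U\|_2<1$.

\section{Conclusions}
The results of \cite{Z} on the symplectic polar-light retraction follow from the uniqueness of the normalizing factor in Lemma~\ref{lem:unique}. The retraction property holds because normalization fixes the manifold. The inversion formula holds because the relation $V\in\Delta\mcP$ is symmetric in $V$ and $\Delta$. In addition, the ball $\|D\|_2\|U\|_2<1$, on which \cite{Z} shows the retraction to be defined, turns out to be a domain on which it is inverted by \eqref{eq:Ri}. The maps are unchanged, so we refer to \cite{Z} for an implementation and numerical experiments.

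\end{document}
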